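# A SHORT TERMINATION PROOF FOR GILBERT'S STEP-SIZE SELECTION PROCEDURE

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous donnons une preuve courte du théorème de Gilbert sur la recherche longitudinale. Si la base des espaces tangents est bornée, ou bien la recherche réalise les conditions de Wolfe réduites en un nombre fini d'essais, ou bien la fonction de pénalisation tend vers $-\infty$, ou bien les points convergent vers le bord du domaine. Un exemple montre que cette borne ne peut être omise. Sans elle, le dernier cas devient : les points quittent tout compact du domaine.

**Abstract.** We give a short proof of Gilbert's theorem on the longitudinal search in equality constrained optimization. If the basis of the tangent spaces is bounded, then the search meets the reduced Wolfe conditions after finitely many trials, or the penalty function tends to $-\infty$, or the points converge to the boundary of the domain. The proof restarts the search from a supposed limit point and uses only one first order expansion and continuity. An example shows that the bound on the basis cannot be omitted. Without it, the same proof applies and the last case becomes: the points leave every compact subset of the domain.

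## 1. Introduction

Consider the problem

$$\min\{f(x) : x\in\omega,\ c(x)=0\}, \tag{1.1}$$

where $\omega\subset\mathbb R^n$ is open and $f:\omega\to\mathbb R$ and $c:\omega\to\mathbb R^m$, $m<n$, are of class $C^1$. Let $A(x)$ be the Jacobian matrix of $c$, assumed of rank $m$. Let $Z(x)^-$ be an $n\times(n-m)$ matrix, continuous in $x$, whose columns form a basis of the kernel of $A(x)$. Thus

$$A(x)\,Z(x)^-=0 \quad\text{for all } x\in\omega. \tag{1.2}$$

The *reduced gradient* and the *penalty function* are

$$g(x):=(Z(x)^-)^T\nabla f(x),\qquad \theta(x):=f(x)+\varphi(c(x)), \tag{1.3}$$

where $\varphi$ is convex and finite on a neighborhood of $c(\omega)$. We use one classical fact: a convex function that is finite near a point of $\mathbb R^m$ is Lipschitz continuous near that point (see Rockafellar (1970), theorem 10.4). In particular, $\theta$ is continuous on $\omega$.

Gilbert (1988) extends the step-size conditions of Wolfe (1969) to problem (1.1) by searching along a broken line, with a scheme modelled on that of Lemaréchal (1981). His purpose is to keep the matrices of a reduced BFGS method positive definite. His main result, theorem 2.1, says that this *longitudinal search* terminates except in two degenerate situations. The proof is in Gilbert (1987), published as Gilbert (1991). Variants of the search appear in Gilbert (1997) and in Armand and Gilbert (2000).

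The difficulty is to exclude infinitely many break points accumulating inside $\omega$. The usual treatment of such a question examines the last *rejected* trial step (see e.g. Bertsekas (1999), section 1.2). After showing that each backtracking phase is finite, it requires four more steps here:

- a) show that every late phase contains a rejection;
- b) show that the last rejected steps tend to zero, which takes a compactness argument because the ratio of two successive trials has no positive lower bound;
- c) show that these rejections are not caused by leaving $\omega$;
- d) pass to the limit in difference quotients of the nonsmooth function $\theta$ whose base points and directions both vary.

The present proof has none of these steps. The computation showing that a backtracking phase is finite (remark 3 in Gilbert (1988), proved again below as lemma 3.1) assumes only non-strict inequalities and gives a strict one. It can therefore be applied at the limit point itself. The trial that succeeds there also succeeds at nearby break points, so the steps cannot tend to zero. A single expansion, at a fixed point, thus handles both loops of the algorithm.

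Carrying a successful step from a limit point to its neighbors is a classical idea in the convergence theory of Zangwill (1969) and Polak (1971). Only its application to this search is claimed here. The comparison above is with the standard argument a)–d). We believe that the earlier proofs follow it, but we have not been able to check their text.

One hypothesis needs a comment. Gilbert (1988) describes the basis $Z(\cdot)^-$ only as smooth. His conclusion requires reading this as including a bound, which holds for instance for orthonormal bases: section 4 shows that the statement is false for an arbitrary $C^\infty$ basis. Theorem 3.2 gives his full conclusion for bounded bases, and also says what happens for unbounded ones.

## 2. The longitudinal search

Only one search is considered, so we drop the index $k$ of the outer iteration. Let $y^0\in\omega$ with $g(y^0)\ne0$, let $H$ be a symmetric positive definite matrix of order $n-m$, and let $0<\alpha_1<\alpha_2<1$. Set

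$$d:=-H\,g(y^0),\qquad \sigma:=-g(y^0)^Td>0,\qquad v(y):=Z(y)^-d .$$

The search looks for a point $y$ and a step-size $\tau>0$ such that

$$y\in\omega\quad\text{and}\quad \theta(y)+\alpha_1\sigma\tau\le\theta(y^0), \tag{2.1}$$

$$g(y)^Td\ge-\alpha_2\sigma. \tag{2.2}$$

In the notation of Gilbert (1988), $y^0=y_k$, $v(y^0)=t_k$, $d=Z(y_k)t_k$ and $\sigma=-\nabla f(y_k)^Tt_k$. Hence (2.1) and (2.2) are his conditions (2.9) and (2.10).

The trial steps come from an extrapolation function $E:\omega\to\mathbb R_+$ and an interpolation function $J:\omega\times\mathbb R_+\to\mathbb R_+$. Write $J_y^p$ for the $p$-th iterate of $J(y,\cdot)$, with $J_y^0$ the identity. Gilbert's hypotheses are that, for all $y\in\omega$ and $s>0$,

$$E \text{ and } J \text{ are continuous}, \tag{2.3}$$

$$E(y)>0,\qquad 0<J(y,s)<s, \tag{2.4}$$

$$J_y^p(s)\to0\quad\text{as } p\to\infty. \tag{2.5}$$

We write his algorithm (2.12) in terms of the increment $s=\tau-\tau^l$.

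**Longitudinal search algorithm:** (2.6)

1. Set $l:=0$ and $\tau^0:=0$, and choose $s>0$.
2. Form the trial pair $(y,\tau):=(y^l+s\,v(y^l),\ \tau^l+s)$.
3. If (2.1) fails, set $s:=J(y^l,s)$ and go to 2.
4. If (2.2) holds, stop.
5. Set $l:=l+1$, $(y^l,\tau^l):=(y,\tau)$ and $s:=E(y^l)$, and go to 2.

Every break point $(y,\tau)=(y^l,\tau^l)$ satisfies

$$y\in\omega,\qquad \theta(y)+\alpha_1\sigma\tau\le\theta(y^0),\qquad g(y)^Td\le-\alpha_2\sigma. \tag{2.7}$$

For $l=0$, this follows from $\tau^0=0$ and $g(y^0)^Td=-\sigma$. For $l\ge1$, it holds because statement 5 is reached only when (2.1) is true and (2.2) is false.

## 3. Termination result

Since $\omega$ is open and $\theta$ is continuous, the set

$$U:=\{(y,\tau)\in\omega\times\mathbb R:\ \theta(y)+\alpha_1\sigma\tau<\theta(y^0)\}$$

is open. Its elements satisfy (2.1).

**Lemma 3.1.** *If $(y,\tau)$ satisfies (2.7), then $(y+s\,v(y),\ \tau+s)\in U$ for all sufficiently small $s>0$.*

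*Proof.* For small $s$, the point $y+s\,v(y)$ is in $\omega$, and $c(y+s\,v(y))=c(y)+o(s)$ by (1.2). As $\varphi$ is Lipschitz near $c(y)$, the term $\varphi\circ c$ changes by $o(s)$. The term $f$ changes by $s\,g(y)^Td+o(s)$. Therefore (2.7) gives

$$\theta(y+s\,v(y))+\alpha_1\sigma(\tau+s)\ \le\ \theta(y^0)-(\alpha_2-\alpha_1)\,\sigma s+o(s),$$

and the right hand side is less than $\theta(y^0)$ for small $s>0$. ∎

**Theorem 3.2.** *Under the assumptions of sections 1 and 2, algorithm (2.6) behaves in one of two ways:*

*(i) it stops after finitely many trials, at a pair $(y,\tau)$ satisfying (2.1) and (2.2);*

*(ii) it generates an infinite sequence $(y^l)$ in $\omega$, and either $\theta(y^l)\to-\infty$ or $(y^l)$ has no accumulation point in $\omega$.*

*If $Z(\cdot)^-$ is bounded on $\omega$, or merely along $(y^l)$, then in case (ii) either $\theta(y^l)\to-\infty$ or $(y^l)$ converges to a boundary point of $\omega$.*

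*Proof.* By lemma 3.1 and (2.5), the loop formed by statements 2 and 3 is finite for each $l$. So, if (i) does not occur, there are infinitely many break points. The sequence $(\tau^l)$ increases. If it is unbounded, (2.7) gives $\theta(y^l)\to-\infty$. Assume from now on that $\tau^l\to\bar\tau<\infty$.

Put $s_p(y):=J_y^p(E(y))$. By (2.3)–(2.5), each function $s_p$ is continuous and positive on $\omega$, and $s_p(y)$ decreases to $0$ as $p\to\infty$. For $l\ge1$, the increment $\tau^{l+1}-\tau^l$ is the first, hence the largest, of the steps $s_0(y^l),s_1(y^l),\dots$ whose trial pair satisfies (2.1).

Suppose that $y^l\to\bar y\in\omega$ along a subsequence. By continuity, $(\bar y,\bar\tau)$ satisfies (2.7). Lemma 3.1 then gives an index $p$ such that

$$\big(\bar y+s_p(\bar y)\,v(\bar y),\ \bar\tau+s_p(\bar y)\big)\in U .$$

Fix this $p$. Since $U$ is open and $s_p$ and $v$ are continuous,

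$$\big(y^l+s_p(y^l)\,v(y^l),\ \tau^l+s_p(y^l)\big)\in U$$

for all large $l$ in the subsequence. For these $l$ we therefore have $\tau^{l+1}-\tau^l\ge s_p(y^l)$. In the limit, $0\ge s_p(\bar y)$, which is false. So $(y^l)$ has no accumulation point in $\omega$.

Finally, if $\|Z(y^l)^-\|\le M$ for all $l$, then $\sum_l\|y^{l+1}-y^l\|\le M\|d\|\,\bar\tau$. Hence $(y^l)$ converges. Its limit is in the closure of $\omega$ but not in $\omega$, so it is a boundary point. ∎

We add two remarks.

1) If $\omega=\mathbb R^n$, $\varphi\ge0$, $f$ is bounded below and the basis is bounded, then only case (i) is possible.

2) In case (i), the vectors $\gamma:=g(y)-g(y^0)$ and $\delta:=\tau d$ satisfy $\gamma^T\delta\ge(1-\alpha_2)\sigma\tau>0$. This is the inequality under which the BFGS update of $H$ is positive definite.

## 4. The bound on the basis

The following example shows that the last assertion of theorem 3.2 fails if the bound on the basis is simply dropped. It is not used in the proof.

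Take $\omega=\mathbb R^2$, write $x=(u,w)$, and let

$$f(x):=\frac{u}{1+u^2},\qquad c(x):=w,\qquad Z(x)^-:=\begin{pmatrix}(1+u^2)^2\\0\end{pmatrix}.$$

Then $g(x)=1-u^2$. These data meet all the standing assumptions written in Gilbert (1988). They are $C^\infty$ on a convex open set, and $A(x)=(0\ \ 1)$ has full rank and a constant right inverse. The point $(-1,0)$ solves (1.1), with multiplier $0$ and reduced Hessian $8>0$.

Start from $y^0=(2,0)$ with $H=1/3$, so that $d=1$ and $\sigma=3$. Take any admissible $\varphi$, $E$ and $J$. Every trial point has the form $y=(u,0)$ with $u>2$, so that

$$g(y)^Td=1-u^2<-3<-\alpha_2\sigma .$$

Condition (2.2) never holds, and the search does not stop. However, $\theta(y^l)=f(y^l)+\varphi(0)$ is bounded, and $\omega$ has no boundary point. What happens instead, by theorem 3.2 (ii), is that $\|y^l\|\to\infty$.
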